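\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\title{Short Proofs of the Benefits of Unsupervised Pre-training\\ in Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data is often used to choose the starting point of supervised training. Jones-McCormick, Jagannath and Sen quantified the gain for a single-index model with spiked Gaussian features in dimension $d$. Online stochastic gradient descent started at the top principal component succeeds with barely more than $d$ labels. From a random start it needs at least order $d^2$ labels, and it can be trapped altogether. We derive all three of their main theorems from one inequality for the expected change of a test function in a single step. The quadratic lower bound, originally a case analysis of a planar phase portrait, becomes an application of Markov's inequality to a squared norm. The proofs also give sharper bounds under a weaker assumption on the landscape.
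\end{abstract}

\section{Introduction}

When a non-convex loss is minimized by stochastic gradient descent (SGD) in high dimensions, most of the data may be spent on leaving the uninformative region where a random initialization lands. Unsupervised pre-training aims to skip this phase by extracting a better starting point from unlabeled features.

\citet{jjs}, henceforth JJS, made this precise for a single-layer network pre-trained by principal component analysis (PCA). Their main result is a separation: any superlinear number of labels suffices after pre-training, while no subquadratic number suffices from a random start. They also show that a spike aligned with the target creates a trap for SGD.

Their proofs follow individual trajectories. For recovery, they compare SGD with the population flow using the inequalities of Doob and Gronwall. For the lower bound, they follow two correlations through four quadrants and a cusp, using three lemmas, several polynomial scales and the Bihari--LaSalle inequality. For trapping, they cut the path into excursions between sign changes.

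The goal of this paper is to replace all of these arguments by expectations of a few explicit functions. Two observations make this possible. First, the spike only ever pushes the squared norm of the two correlations \emph{down}, up to cubic terms, so their position in the plane is irrelevant to the lower bound. Second, a smooth step function of the correlation with the target has a drift of one sign on the \emph{whole} sphere, so recovery needs neither stopping times nor a limiting flow. Beyond calculus and Markov's inequality, we use only a textbook bound on sample covariance matrices.

\section{Related Work}

\subsection{Pre-training Theory}

The model, the three theorems and the quadratic expansion of the loss behind Lemma~\ref{lem:origin} are due to JJS. Earlier, \citet{mousavi} found that a spiked covariance can obstruct spherical gradient flow. The closest later work is that of \citet{yao}, on weak-to-strong generalization. They take the lower bound from JJS. They also prove an error bound from a PCA start, for activations with bounded derivatives, by combining one-point convexity near the target with Freedman's inequality. Our Lemma~\ref{lem:local} is a qualitative form of their convexity estimate. We know of no proof of the theorems of JJS other than the original one.

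\subsection{Sample Complexity of SGD for Single-Index Models}

\citet{bgj} showed that the information exponent governs online SGD for isotropic features. From their work we take the scaling of the gradient moments, and the fact that returning to the sphere only shrinks correlations. \citet{braun} treat unnormalized SGD with anisotropic features. \citet{barzilai} prove lower bounds for multi-index models by following the alignment with the relevant subspace, as we do. Their hypothesis bounds the size of the population gradient. Here that gradient is linear in the alignment, and it is its sign that gives a quadratic lower bound.

Our tools are classical. Bounding an exit probability by a stopped Lyapunov function is the method of \citet{kushner}. Summing a one-step descent inequality to find a time with small drift is standard in non-convex optimization \citep{ghadimi}. Our contribution is the choice of test functions for this model.

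\section{Pre-Training}

\subsection{Problem Set Up and Notation}

Let $v_0,v\in\mathbb S^{d-1}$, $d\ge3$. The numbers $\lambda>0$, $\eta_1=v\cdot v_0\in[0,1]$ and $\eta_2=\sqrt{1-\eta_1^2}$ do not depend on $d$. Labeled samples are independent copies of
\[
a\sim\mathcal N(0,\Sigma),\qquad \Sigma=I+\lambda vv^T,\qquad y=f(a\cdot v_0)+\epsilon,
\]
where $\epsilon$ is independent of $a$, centered, and of finite variance. The known activation $f$ is nonconstant and locally Lipschitz, and $f'$ is continuous almost everywhere and of polynomial growth. This covers the activations of JJS, who assume a second derivative almost everywhere and use absolute continuity implicitly.

The population loss is $\Phi(X)=\E(f(a\cdot X)-y)^2$. We write $\nabla$ for the spherical gradient, $\nabla_E$ for the Euclidean gradient, and $|\cdot|$ for the Euclidean norm. One sample gives the stochastic gradient
\begin{equation}\label{eq:G}
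G=2\big(f(a\cdot X)-y\big)f'(a\cdot X)\,(I-XX^T)a,\qquad \E G=\nabla\Phi(X).
\end{equation}
SGD starts from $X_0$, independent of the labeled data, and takes $N=\alpha d$ steps
\[
X_{t+1}=\frac{X_t-hG_t}{|X_t-hG_t|},\qquad h=\frac\delta d,
\]
where $G_t$ is \eqref{eq:G} at $X_t$ with a fresh sample. Both $\alpha$ and $\delta$ may depend on $d$. Note that
\[
Nh=\alpha\delta,\qquad Nh^2=\alpha\delta^2/d .
\]
Pre-training sets $X_0=\hat v$, the top unit eigenvector of the sample covariance of $\alpha'd$ unlabeled features. We fix its sign by $\hat v\cdot v\ge0$, as is implicit in JJS.

Let $P$ be the orthogonal projection onto $\operatorname{span}(v_0,v)$, and write $x=PX$ and $x_t=PX_t$. The coordinates of $x$ are $m_i(X)=X\cdot e_i$, where $e_1=v_0$ and $e_2=(v-\eta_1v_0)/\eta_2$. The second coordinate is absent if $\eta_1=1$. By rotation invariance, $\Phi(X)=\phi(x)$ for a function $\phi$ that does not depend on $d$. Limits are taken as $d\to\infty$, and constants $c,C>0$ never depend on $d,\alpha,\delta$.

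\subsection{Main Results}

We number the theorems as in JJS and prove them in Appendix~\ref{app:proofs}.

\begin{definition}
A \textbf{test function} is a function $V$ on $\mathbb R^d$ with Lipschitz gradient which is a fixed function of the coordinates of $x=PX$. Its \textbf{drift} at $X\in\mathbb S^{d-1}$ is
\[
\A V(X)=-\nabla_EV(X)\cdot\nabla\Phi(X).
\]
\end{definition}

By \eqref{eq:G}, rotation invariance and dominated convergence, $\A V$ is a continuous function of $x$ on the compact set $\{|x|\le1\}$, and does not depend on $d$. Write $b=\A m_1=-\nabla\Phi\cdot v_0$.

\begin{assumption}\label{ass}
We have $b(X)>0$ whenever $\eta_1<m_1(X)<1$. If $v\ne v_0$, we also have $b(v)>0$.
\end{assumption}

\begin{theorem}\label{thm:pca}
Suppose that Assumption~\ref{ass} holds, $\alpha\delta\to\infty$ and $\alpha\delta^2\to0$. If $X_0=\hat v$ with $\alpha'\to\infty$, then $m_1(X_N)\to1$ in probability.
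\end{theorem}

Any $\alpha\to\infty$ is allowed here, with $\delta=\alpha^{-3/4}$ for instance. The two negative results concern activations such that, for $g\sim\mathcal N(0,1)$,
\begin{equation}\label{eq:mom}
\E[gf(g)]=\E[(g^2-1)f(g)]=0,\qquad \kappa:=\tfrac12\E[(g^2-1)f(g)^2]>0 .
\end{equation}
This is the condition $\E f'(g)=\E f''(g)=0<\E(f^2)''(g)$ of JJS, integrated by parts as in their proofs.

\begin{theorem}\label{thm:random}
Suppose that $f$ satisfies \eqref{eq:mom}, $\alpha=o(d)$ and $\alpha\delta^2=O(1)$. If $X_0$ is uniform on $\mathbb S^{d-1}$, then $m_1(X_N)\to0$ in probability. In fact, $\sqrt d\,\max_{t\le N}|x_t|$ is bounded in probability.
\end{theorem}

So with $o(d^2)$ labels the correlations never leave their initial scale. When the spike equals the target, the restriction on $\alpha$ disappears.

\begin{theorem}\label{thm:trap}
Suppose that $f$ satisfies \eqref{eq:mom} and $\eta_1=1$. There is $r>0$, independent of $d$, such that if $|m_1(X_0)|\le r$, then for all $0<\gamma\le r$,
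\[
\Prob\Big(\max_{t\le N}|m_1(X_t)|>r+\gamma\Big)\le\frac{C\alpha\delta^2}{\gamma^2d},
\qquad
\E\, m_1(X_N)^2\le e^{-c\alpha\delta}\,\E\, m_1(X_0)^2+\frac{C\alpha\delta^2}{d}.
\]
In particular, the probability tends to zero if $\alpha\delta^2=o(d)$. If also $\alpha\delta\to\infty$, then $m_1(X_N)\to0$ in probability.
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

Theorem~\ref{thm:random} is the original theorem with a rate added. Theorem~\ref{thm:trap} widens the original range $\alpha\delta^2=o(d^{1/3})$ to $\alpha\delta^2=o(d)$. Two further differences need explanation. Together with Appendix~\ref{app:needed}, the next paragraphs show that we add a condition only where the printed statement is false without it.

\paragraph{The step size.} The printed Theorems 3.3 and 3.5 of JJS omit $\alpha\delta\to\infty$, although both proofs use it. If $\alpha\delta$ stays bounded, SGD does not have time to converge.

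\paragraph{The landscape.} JJS assume that, on a rectangle
\[
\{m_1\ge m_1^*,\ |m_2|<m_2^*\}\qquad\text{with } m_1^*\le\eta_1,\quad \eta_2\le m_2^*,
\]
the population flow strictly increases $m_1$ and decreases $|m_2|$. (Their display has $\nabla\Phi$ where their text and proof require $-\nabla\Phi$. Strictness must be understood away from $v_0$ and from $m_2=0$, respectively.)

We use only the condition on $m_1$. Every point with $m_1>\eta_1$ lies in the rectangle, because $m_2^2\le1-m_1^2<\eta_2^2$. This gives the first part of Assumption~\ref{ass}. If $\eta_2<m_2^*$, then $v$ lies in the rectangle too, which gives the second part. If $\eta_2=m_2^*$, continuity still gives $b(v)\ge0$. Thus their hypotheses imply ours, except in the boundary case where $\eta_2=m_2^*>0$ and $b(v)=0$. In that case $v$ is a spurious critical point and the conclusion fails.

\subsection{Meeting Assumptions}

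By orthogonality, Hermite polynomials of degree at least three satisfy \eqref{eq:mom}, with $\kappa=\E[f'(g)^2+f(g)f''(g)]=\E f'(g)^2$. By Lemma~\ref{lem:local}, Assumption~\ref{ass} holds for every activation once $\eta_1$ exceeds a threshold below $1$ that depends only on $f$ and $\lambda$. In such a model, take $1\ll\alpha\ll d$ and $\delta=\alpha^{-3/4}$. The same algorithm then recovers $v_0$ after pre-training and has vanishing correlation with it from a random start.

\section{Examples}

\subsection{The Third Hermite Polynomial}

Let $f(u)=u^3-3u$, and put $z=\lambda(x\cdot v)^2$ and $q=x\cdot(v_0+\lambda\eta_1v)$. Computing Gaussian moments gives
\[
\phi(x)=\phi(0)+18z-18\lambda\eta_1^2zq-12q^3+27z^2+15z^3 .
\]
The only term quadratic in $x$ is $18z\ge0$. This is the structure behind both negative results.

The example also shows the value of dropping the condition on $m_2$. By continuity, that condition forces $\partial_2\phi$ to vanish on a segment of the axis $m_2=0$. On this axis, $\partial_2\phi=36\lambda\eta_1\eta_2m_1+O(m_1^2)$ is a nonzero polynomial whenever $0<\eta_1<1$, so the condition fails.

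\subsection{A Critical Spike}

The boundary case of Section~\ref{sec:discussion} does occur. For $f(u)=u^3-6u$, $\lambda=1$ and $\eta_1=0$,
\[
\phi=\phi(0)+9m_2^2+9m_2^4+15m_2^6-18m_1(1-m_2^2)-12m_1^3 .
\]
On $\{m_1\ge0,\ |m_2|<1\}$ we have $\partial_1\phi<0$, and $\partial_2\phi$ has the sign of $m_2$. Since $\A m_i=-(1-m_i^2)\partial_i\phi+m_1m_2\partial_{3-i}\phi$, the rectangle condition holds with $m^*=(0,1)$. Nevertheless $b(v)=0$.

\section{Proof Ideas}

One step of SGD changes a test function $V$ by $h\A V$ in expectation, up to two errors. The gradient noise costs $O(h^2)$, because $V$ sees at most two coordinates. Normalization costs $O(h^2d)$ in general, and nothing if $V$ is nondecreasing along rays.

\subsection{Theorem \ref{thm:pca}}

Take $V$ to be a smooth decreasing step function of $m_1$, with its slope placed where $b>0$. Its drift is nowhere positive, so probability mass cannot cross the step backwards. It is bounded, so mass cannot stay on the slope for long. A small bump added to $m_1$ at $v$ puts the starting point strictly inside the good region.

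\subsection{Theorem \ref{thm:random}}

Take $V=|x|^2$, whose drift is at most $C|x|^3$. While $|x|$ is of order $d^{-1/2}$, the total drift is $O(\alpha\delta d^{-3/2})=o(1/d)$ and the total error is $O(1/d)$. Hence $V$ stays of order $1/d$.

\subsection{Theorem \ref{thm:trap}}

Now the origin is a strict local minimum. The squared distance from $m_1$ to $[-r,r]$ gives confinement, and $m_1^2$ gives decay.

\section{Conclusion}

The separation between pre-trained and random initialization rests on second moments of the stochastic gradient and on the drifts of $m_1$ and $|x|^2$. The planar phase portrait is not needed. We have not revisited the separate transfer learning statement of JJS, which they deduce from \citet{bgj}.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

Write $\E_t$ for expectation given $X_0$ and the first $t$ labeled samples. All three proofs use the following lemma.

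\begin{lemma}\label{lem:step}
For every test function $V$,
\[
\E_tV(X_{t+1})\le V(X_t)+h\A V(X_t)+C_Vh^2d .
\]
The factor $d$ can be omitted if $V(sY)\le V(Y)$ for all $Y\in\mathbb R^d$ and $s\in[0,1]$.
\end{lemma}

\begin{proof}
For a unit vector $u$, the variables $a\cdot X$, $a\cdot v_0$ and $a\cdot(I-XX^T)u$ are centered Gaussians of variance at most $1+\lambda$. So \eqref{eq:G}, polynomial growth and the independence of $\epsilon$ give $\E(G\cdot u)^2\le C$. Hence $\E|PG|^2\le C$ and $\E|G|^2\le Cd$.

Let $Y=X_t-hG_t$. By Taylor's inequality,
\[
\E_tV(Y)\le V(X_t)+h\A V(X_t)+C_Vh^2\,\E_t|PG_t|^2 .
\]
Since $G_t\perp X_t$, we have $|Y|^2=1+h^2|G_t|^2\ge1$. As $X_{t+1}=Y/|Y|$, this proves the second claim. In general, $|\nabla_EV|\le C_V|Y|$ on the segment from $X_{t+1}$ to $Y$, so
\[
V(X_{t+1})-V(Y)\le C_V|Y|(|Y|-1)\le C_V(|Y|^2-1)=C_Vh^2|G_t|^2 .
\]
Taking expectations proves the first claim.
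\end{proof}

\subsection{Proof of Theorem \ref{thm:pca}}

\begin{proof}
We first choose a test function $W$ and a level $\ell<W(v)$ such that, on the sphere,
\begin{equation}\label{eq:W}
W\le1,\qquad \A W>0\ \text{ on }\{\ell<W<1\},\qquad W=m_1\ \text{ wherever $W$ is close to }1 .
\end{equation}
If $v=v_0$, take $W=m_1$ and $\ell$ from Lemma~\ref{lem:local} below. Otherwise take $\ell=\eta_1$ and $W=m_1+\theta\chi$. Here $\chi\ge0$ is a smooth function of $x$ with $\chi(v)=1$, supported so near $v$ that $b\ge c$ and $m_1\le1-c$ there. For small fixed $\theta>0$ we have $\A W>0$ and $W\le1-c/2$ on this support. Off the support $W=m_1$, so Assumption~\ref{ass} gives \eqref{eq:W}.

Write $W_t=W(X_t)$. Given $\ell\le p<p'\le1$, let $\psi$ be smooth, equal to $1$ on $(-\infty,p]$ and to $0$ on $[p',\infty)$, with $\psi'<0$ in between. By \eqref{eq:W},
\[
D:=-\A(\psi\circ W)=|\psi'(W)|\,\A W\ge0
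\]
on the whole sphere. Summing Lemma~\ref{lem:step} for $\psi\circ W$ gives, for all $0\le s\le t\le N$,
\begin{equation}\label{eq:master}
\Prob(W_t\le p)+h\sum_{j=s}^{t-1}\E D(X_j)\le\Prob(W_s<p')+C_{p,p'}\,\alpha\delta^2 .
\end{equation}
The last term tends to zero. We apply \eqref{eq:master} three times.
\begin{enumerate}
\item Take $(p,p')=(\ell,1)$ and $(s,t)=(0,N)$. Since $Nh\to\infty$, there is a deterministic time $T=T_d<N$ with $\E D(X_T)\to0$. For every compact $J\subset(\ell,1)$, the function $D$ is bounded below by a positive constant on $\{W\in J\}$. Hence $\Prob(W_T\in J)\to0$.
\item Take $\ell<p<p'<W(v)$ and $(s,t)=(0,T)$. By Appendix~\ref{app:pca}, $W_0\to W(v)$ in probability, so $\Prob(W_T\le p)\to0$. With the first step, this shows that $W_T\to1$ in probability.
\item Take any $\ell<p<p'<1$ and $(s,t)=(T,N)$. Then $\Prob(W_N\le p)\to0$.
\end{enumerate}
Thus $W_N\to1$ in probability, and \eqref{eq:W} gives $m_1(X_N)\to1$ in probability.
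\end{proof}

The next lemma was needed above only for $v=v_0$.

\begin{lemma}\label{lem:local}
There is $\ell<1$, depending only on $f$ and $\lambda$, such that $b>0$ on $\{\ell<m_1<1\}$.
\end{lemma}

\begin{proof}
By rotation invariance we may take $d=3$, fix $v_0$, and write $a=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. By \eqref{eq:G},
\[
b(X)=2\,\E\big[(f(a\cdot X)-f(a\cdot v_0))\,f'(a\cdot X)\;a\cdot(m_1(X)X-v_0)\big].
\]
If the lemma fails, then $b\le0$ along a sequence of pairs $(X,v)$ with $0<\rho:=|X-v_0|\to0$. Along a subsequence, $v$ converges and $(X-v_0)/\rho$ tends to a unit vector $u$. Since $m_1(X)=1-\rho^2/2$ and $f'$ is almost everywhere continuous, dominated convergence gives
\[
b(X)/\rho^2\to2\,\E[f'(a\cdot v_0)^2(a\cdot u)^2].
\]
The limit is positive because $f$ is nonconstant, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{lemma}\label{lem:origin}
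Under \eqref{eq:mom}, $\A|x|^2=-4\kappa\lambda(x\cdot v)^2+O(|x|^3)$ as $x\to0$.
\end{lemma}

\begin{proof}
The Gaussian pair $(U,U_0)=(a\cdot X,a\cdot v_0)$ has $\operatorname{Var}U=1+z$ and covariance $q$, where
\[
z=\lambda(x\cdot v)^2,\qquad q=x\cdot(v_0+\lambda\eta_1v).
\]
The variance of $U_0$ is constant. Therefore
\begin{equation}\label{eq:AB}
\phi(x)=A(z)-2B(z,q)+\text{const},\qquad A=\E f(U)^2,\quad B=\E f(U)f(U_0).
\end{equation}
Wherever the pair is nondegenerate, $A$ and $B$ are smooth, since we may differentiate its density $\pi(u,u_0)$ under the integral. This density satisfies the Gaussian heat equations $\partial_z\pi=\frac12\partial_u^2\pi$ and $\partial_q\pi=\partial_u\partial_{u_0}\pi$.

At $z=q=0$ the density is a product, with $\partial_u\pi=-u\pi$ and $\partial_u^2\pi=(u^2-1)\pi$. At this point, therefore, $A'=\kappa$, the derivative $\partial_qB$ is a multiple of $\E[gf(g)]=0$, and $\partial_zB$ and $\partial_q^2B$ are multiples of $\E[(g^2-1)f(g)]=0$. As $z$ is quadratic and $q$ is linear in $x$, the second-order Taylor polynomial of $\phi$ at $0$ is $\phi(0)+\kappa z$. Hence $x\cdot\nabla_E\phi(x)=2\kappa z+O(|x|^3)$. Finally, $\nabla\Phi=(I-XX^T)\nabla_E\phi(x)$ gives
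\[
\A|x|^2=-2(1-|x|^2)\,x\cdot\nabla_E\phi(x)=-4\kappa z+O(|x|^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Fix $K>0$, let $\rho=K/\sqrt d$, and let $\tau$ be the first time that $|x_t|\ge\rho$. For large $d$, Lemma~\ref{lem:origin} gives $\A|x|^2\le C\rho^3$ before time $\tau$. Apply the second part of Lemma~\ref{lem:step} to $V=|x|^2$ on the event $\{t<\tau\}$, and sum over $t<N$. Since $\E|x_0|^2\le2/d$,
\[
\rho^2\,\Prob(\tau\le N)\le\E|x_{N\wedge\tau}|^2\le\frac2d+CNh\rho^3+CNh^2 .
\]
Dividing by $\rho^2$,
\[
\Prob\Big(\max_{t\le N}|x_t|\ge\frac K{\sqrt d}\Big)\le\frac{2+C\alpha\delta^2}{K^2}+CK\sqrt{\frac\alpha d\cdot\alpha\delta^2}.
\]
Let $d\to\infty$ and then $K\to\infty$. As $|m_1(X_N)|\le|x_N|$, both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}

\begin{proof}
Here $v=v_0$ and $x=m_1v_0$. By Lemma~\ref{lem:origin} there are $r,c>0$ such that
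\[
\A(m_1^2)=2m_1b\le-cm_1^2\qquad\text{whenever }|m_1|\le2r .
\]
Let $\tau$ be the first time that $|m_1(X_t)|>r+\gamma$. The test function $V=(|m_1|-r)_+^2$ vanishes at $X_0$ and is nondecreasing along rays. Before time $\tau$ we have $\A V\le0$, because $m_1b\le0$. Summing Lemma~\ref{lem:step} as in the previous proof gives the first bound:
\[
\gamma^2\,\Prob(\tau\le N)\le\E V(X_{N\wedge\tau})\le CNh^2 .
\]
Now take $\gamma=r$ and put $u_t=\E[m_1(X_t)^2\mathbf 1_{\{t<\tau\}}]$. The second part of Lemma~\ref{lem:step}, applied to $m_1^2$, gives
\[
u_{t+1}\le(1-ch)u_t+Ch^2\le e^{-ch}u_t+Ch^2 .
\]
Hence $\E\, m_1(X_N)^2\le u_N+\Prob(\tau\le N)\le e^{-cNh}u_0+CNh^2$, which is the second bound.
\end{proof}

\section{PCA in High Dimensions}\label{app:pca}

The sample covariance $\hat\Sigma$ of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$ satisfies $\E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|(\sqrt{d/n}+d/n)$ in operator norm \citep[Theorem 4.7.1]{vershynin}. Since $\hat v^T\hat\Sigma\hat v\ge v^T\hat\Sigma v$,
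\[
\lambda\big(1-(\hat v\cdot v)^2\big)=v^T\Sigma v-\hat v^T\Sigma\hat v\le2\|\hat\Sigma-\Sigma\|.
\]
With $n=\alpha'd$, $\alpha'\to\infty$ and $\hat v\cdot v\ge0$, it follows that $|\hat v-v|\to0$ in probability.

\section{Necessity of the Added Conditions}\label{app:needed}

This appendix supports Section~\ref{sec:discussion} and is not used in the proofs. Suppose that a test function satisfies $|\A V|\le CV$ on the sphere. For small $h$, iterating Lemma~\ref{lem:step} for $V$ and for $-V$ gives
\begin{equation}\label{eq:twosided}
e^{-C\alpha\delta}\,\E V(X_0)-C\alpha\delta^2\le\E V(X_N)\le e^{C\alpha\delta}\big(\E V(X_0)+C\alpha\delta^2\big).
\end{equation}
This applies to $V=1-X\cdot w$ whenever $w$ is a unit vector with $|\nabla\Phi(X)|\le C|X-w|$ on the sphere. Indeed, $\A V=\nabla\Phi(X)\cdot(w-X)$ and $|X-w|^2=2V$.

\paragraph{Bounded $\alpha\delta$.} Suppose that $\alpha\to\infty$ and $\alpha\delta$ is bounded along a subsequence, so that $\alpha\delta^2\to0$ along it. By \eqref{eq:G} and the polynomial growth of $f'$, we may take $w=v_0$. The lower bound in \eqref{eq:twosided} then rules out $m_1(X_N)\to1$ in Theorem~\ref{thm:pca} whenever $\eta_1<1$. In the setting of Theorem~\ref{thm:trap}, Lemma~\ref{lem:origin} allows $V=m_1^2$. This rules out $m_1(X_N)\to0$ from any fixed nonzero initial correlation.

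\paragraph{A critical spike.} Suppose that $\eta_1<1$ and $b(v)=0$. The vector $\nabla\Phi(v)$ lies in $\operatorname{span}(v_0,v)$ and is orthogonal to both $v$ and $v_0$, so it vanishes. By \eqref{eq:AB}, which does not use \eqref{eq:mom}, $\phi$ is smooth near $v$. We may therefore take $w=v$, and $\E V(\hat v)\to0$ by Appendix~\ref{app:pca}. Let $\delta=1/d$ and let $\alpha\delta\to\infty$ slowly enough. Then $\alpha\delta^2\to0$ and the upper bound in \eqref{eq:twosided} tends to zero. So $m_1(X_N)\to\eta_1<1$ in probability.

\end{document}
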